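# Cyclic relevance graphs and approximate equilibria: a dichotomy for minor-closed classes with bounded decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-agent influence diagram (MAID) can be solved one strongly connected component of its relevance graph at a time. Koller and Milch (2003) asked what the structure inside a component means, and whether it can make equilibria easier to compute. We answer the computational question for approximate equilibria of MAIDs with sufficient recall and decision rules of bounded size, for every class of relevance graphs closed under butterfly minors. There are three families of obstructions: *fans* and two kinds of *flowers*. If the class omits a member of each family, then an ε-Nash equilibrium can be found in randomized time polynomial in 1/ε and the size of the MAID. This holds for utilities in [0,1], any number of agents, and any network of chance variables. Otherwise the problem is PPAD-hard for inverse-polynomial ε, with at most 36 actions per decision. The tractable classes include strongly connected graphs of unbounded treewidth, depth and in-degree. The algorithm rests on a structural fact: some equilibrium randomizes only along a family of relevance cycles with bounded overlap.

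*JEL classification:* C72; C63

## 1. Introduction

The relevance graph of a MAID records which decision rules must be known in order to optimize each decision. Koller and Milch (2003) used it to split a game into strongly connected components (SCCs) that can be solved in sequence. Their algorithm treats each component as an unstructured game. They noted that a component can itself be sparse, for example a directed cycle, and left open both the meaning of such structure and its computational value.

The usual tool for sparse graphs is treewidth, but it gives the wrong answer here. The relevance graph hides the chance variables, so a compact MAID can make one decision rely on many others in a complicated way. We exhibit relevance graphs of treewidth two on which equilibria are PPAD-hard to approximate. Reversing every edge of these graphs makes the problem polynomial. There are also polynomial cases of unbounded treewidth.

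In this paper, we locate the boundary for classes of relevance graphs that are closed under butterfly minors, a standard notion of minor for directed graphs. We assume sufficient recall, utilities in [0,1], and a constant bound on the table size of each decision rule. Some bound of this kind is needed, because otherwise a cycle of length two already contains all bimatrix games. We show that such a class has a fully polynomial randomized approximation scheme if it excludes a fan and a flower of each kind. If it does not, the problem is PPAD-hard once decision rules may have 36 entries.

The algorithm starts from an interpretation of cycles. We show that there is always an approximate equilibrium in which every decision, apart from those on a family of cycles with bounded overlap, plays a fixed deterministic response to the rules it relies on. Only the rules on those cycles have to be searched for. We then show that, without large fans and flowers, the search can be arranged so that a bounded number of rules is guessed at a time. Conversely, a fan or a flower can hold a counter with exponentially many states, and this is enough to encode a hard fixed point problem.

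Section 2 reviews MAIDs and reduces equilibrium to local conditions. Section 3 defines the obstructions and states the dichotomy. Section 4 relates randomization to cycles, and Section 5 decomposes graphs without large obstructions. Section 6 gives the algorithm and the hardness proof. We discuss related work in Section 7 and open questions in Section 8.

## 2. MAIDs and relevance graphs

### 2.1. Definitions

A MAID $\mathcal M$ is a directed acyclic graph of finite-valued chance, decision and utility variables. We write $Pa(X)$ for the parents of $X$, and $Fa(X)=Pa(X)\cup\{X\}$ for its family. Each chance variable has a conditional probability distribution (CPD), given as a rational table. Each utility variable has no children and is a function of its parents, with rational values in $[0,1]$. Every decision and utility variable belongs to an agent.

A *decision rule* $\sigma_D$ is a CPD for the decision $D$. A *profile* $\sigma$ assigns a rule to every decision, and $\mathrm{EU}_a(\sigma)$ is the resulting expected sum of agent $a$'s utility variables. A profile is an *ε-Nash equilibrium* if no agent can gain more than ε by changing any or all of its rules.

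We write $n$ for the number of decisions, $\nu\ge1$ for the number of utility variables, and $|\mathcal M|$ for the length of the description. The *rule size* of $\mathcal M$ is the maximum of $|dom(Fa(D))|$ over its decisions.

**Definition 2.1** (Koller and Milch, 2003). Let $\mathcal U_D$ be the set of utility variables that descend from $D$ and belong to its owner. A decision $D'$ is *s-reachable* from $D$ if a new parent of $D'$ would not be d-separated from $\mathcal U_D$ given $Fa(D)$. We then say that $D$ *relies on* $D'$. The *relevance graph* has the decisions as vertices, and an edge $D'\to D$ whenever $D$ relies on $D'$.

A MAID has *sufficient recall* if each agent's own decisions induce an acyclic subgraph of the relevance graph (Milch and Koller, 2008). Perfect recall implies this condition (Koller and Milch, 2003, Corollary 6.2).

### 2.2. Local payoffs

Conditional expected utilities are difficult to estimate when the conditioning event is rare. We therefore use an unnormalized version.

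**Lemma 2.1.** *For each decision $D$ of an agent $a$, we can write*

$$\mathrm{EU}_a(\sigma)=E_D(\sigma)+\sum_{\mathbf{pa}}\mu_D(\mathbf{pa};\sigma)\sum_d\sigma_D(d\mid\mathbf{pa})\,Q_D(\mathbf{pa},d;\sigma),\tag{1}$$

*where $E_D$, $\mu_D$ and $Q_D$ do not depend on $\sigma_D$, and $0\le\mu_D\le1$. The function $Q_D$ depends only on the rules that $D$ relies on. It is the mean of a random variable in $[0,\nu]$ that can be sampled in one forward pass, using each of those rules at most once.*

**Proof.** Let $E_D$ be the expected sum of $a$'s utility variables outside $\mathcal U_D$. If $\mathcal U_D$ is empty, take $Q_D=\mu_D=0$.

Otherwise, restrict attention to $\mathcal U_D$ and its ancestors. Their moral graph joins any two variables in a common family. Let $K$ be the set of variables connected to $\mathcal U_D$ in this graph after $Fa(D)$ is deleted. Let $S$ be the set of variables whose families meet $K$. These families lie in $K\cup Fa(D)$, so $K\subseteq S\subseteq K\cup Pa(D)$.

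Fix the variables of $Fa(D)\setminus S$ according to $(\mathbf{pa},d)$, and sample $S$ in topological order. Return the sum of $\mathcal U_D$ if the sampled parents of $D$ agree with $\mathbf{pa}$, and return zero otherwise. Let $Q_D$ be the mean of the result.

Let $\mu_D$ be the product of the CPDs of the variables outside $S\cup\{D\}$, summed over the variables outside $K\cup Fa(D)$. Every summed variable has its own CPD in this product, so $\mu_D\in[0,1]$. The product involves no variable of $K$. It does not involve $d$ either, since every child of $D$ under consideration lies in $K$. The chain rule now gives (1).

Finally, d-separation is equivalent to separation in the moral graph of the ancestors of the variables concerned (Lauritzen et al., 1990). In that graph, a new parent of a decision in $S$ would be adjacent to $K$. Hence $D$ relies on every decision in $S$. □

Call $\sigma$ *θ-optimal at $D$* if, for every $\mathbf{pa}$, every action played with positive probability maximizes $Q_D(\mathbf{pa},\cdot\,;\sigma)$ to within θ. The next lemma is an approximate form of the induction in Koller and Milch's Theorem 6.1.

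**Lemma 2.2.** *Suppose $\mathcal M$ has sufficient recall and rule size at most $m$. A profile that is θ-optimal at every decision is an $nm\theta$-Nash equilibrium.*

**Proof.** Start from any deviation by an agent. Restore its decisions to $\sigma$ one at a time, in a topological order of its part of the relevance graph. When $D$ is restored, every rule that $D$ relies on already agrees with $\sigma$. By (1), this step lowers the agent's expected utility by at most $m\theta$. There are at most $n$ steps. □

## 3. Fans and flowers

From now on, graphs are directed and have no loops or parallel edges. Cycles of length two are allowed. Paths and cycles are directed and simple, a path may be a single vertex, and "disjoint" means vertex-disjoint.

**Definition 3.1** (Johnson et al., 2001). An edge $u\to v$ is *contractible* if it is the only edge leaving $u$ or the only edge entering $v$. A *(butterfly) minor* of a graph is obtained by deleting vertices and edges and by contracting contractible edges. A class is *minor-closed* if it contains all minors of its members.

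In a relevance graph, a contraction merges a decision with the only decision that relies on it, or with the only one on which it relies.

**Definition 3.2.** Each of the following graphs has a distinguished vertex $h$, its *hub*.

- The *fan* of order $k$ consists of a path $h\to p_1\to\dots\to p_k$ and all the edges $p_i\to h$.
- A *flower* of order $k$ has edges $h\to a_i$, $a_i\to b_i$ and $b_i\to a_i$ for $i=1,\dots,k$. The flower of the *first kind* also has all the edges $a_i\to h$. The flower of the *second kind* has all the edges $b_i\to h$ instead.

A graph is *$k$-free* if none of these three graphs of order $k$ is a minor of it.

**Example 3.1.** Consider a hierarchy in which each decision relies on its immediate subordinates and on the decision at the top. The hierarchy can have any depth, and a decision can have any number of subordinates. At most one vertex has two outgoing edges, and minors inherit this property. So the graph is 3-free. The same argument covers directed cycles, and fans with all their edges reversed.

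**Example 3.2.** Arrange decisions in $d\ge2$ layers, with arbitrary edges from earlier layers to later ones. Add one decision with edges to and from all the others. The treewidth of these graphs is unbounded. They have no two disjoint cycles and no cycle longer than $d+1$, and neither do their minors. So they are $(d+1)$-free.

We can now state the main result.

**Theorem 3.1** (Dichotomy). *Let $\mathcal C$ be a minor-closed class. Consider MAIDs with sufficient recall whose relevance graphs lie in $\mathcal C$.*

*(a) Suppose that, for some $k$, every graph in $\mathcal C$ is $k$-free. Then for every $m$ there is a randomized algorithm that, given such a MAID of rule size at most $m$, finds an ε-Nash equilibrium with probability at least $1-\delta$. Its running time is polynomial in $|\mathcal M|$, $1/\varepsilon$ and $\log(1/\delta)$, with degree depending only on $k$ and $m$.*

*(b) Otherwise, finding an ε-Nash equilibrium, with $1/\varepsilon$ given in unary, is PPAD-hard. This holds even if every agent has one decision, no observations, and at most 36 actions.*

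## 4. Randomization and cycles

Fix a MAID of rule size at most $m$ and a tolerance $\eta>0$. Let $G$ be the subgraph induced by one SCC of the relevance graph, and suppose that rules have been fixed for the earlier SCCs in a topological order. Write $R(v)$ for the in-neighbors of $v$ in $G$, and $R[v]=R(v)\cup\{v\}$.

### 4.1. Comparisons

We describe each rule by pairwise comparisons. Order the actions of each decision. A *comparison* is a tuple $j=(D,\mathbf{pa},d,d')$ with $d<d'$. It has a value $x_j\in[0,1]$. In context $\mathbf{pa}$, the agent goes through its actions in order, and replaces the current choice $d$ by the next action $d'$ with probability $x_j$. Each decision has at most $m^2$ comparisons. Number the comparisons in $G$ as $1,\dots,N$, and define

$$f_j(x)=Q_D(\mathbf{pa},d';x)-Q_D(\mathbf{pa},d;x).$$

This function depends only on the comparisons at $R(D)$. A forward pass uses at most $nm$ comparisons. Coupling two passes therefore gives

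$$|f_j(x)-f_j(x')|\le\Lambda\|x-x'\|_\infty,\qquad \Lambda=2nm\nu.$$

Let $M=\lceil\Lambda/\eta\rceil$, and let $\Gamma$ be the grid of points $i/(M(N+1))$ in $[0,1]$. We give each comparison $j$ a private subgrid $\Gamma_j$, consisting of the points with $i\equiv j \pmod{N+1}$. These subgrids are pairwise disjoint, and none contains 0 or 1.

Let $\rho_j$ round each coordinate down to $\Gamma_j\cup\{0\}$. It moves a coordinate by at most $1/M$, and it is locally constant in each coordinate that lies outside $\Gamma_j$.

Suppose we have estimates $\hat f_j$ that depend only on the comparisons at $R(D)$ and satisfy

$$|\hat f_j(x)-f_j(x)|\le\eta\qquad\text{for all }j\text{ and all }x\in\Gamma^N.\tag{2}$$

The *default* $s_j(x)$ is 1 if $\hat f_j(\rho_j(x))>0$, and 0 otherwise. A decision *passes* at $x\in\Gamma^N$ if each of its comparisons satisfies

$$x_j>0\ \Rightarrow\ \hat f_j(x)\ge-3\eta,\qquad\quad x_j<1\ \Rightarrow\ \hat f_j(x)\le3\eta.$$

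**Lemma 4.1.** *If $D$ passes at $x$, then the resulting profile is $4m\eta$-optimal at $D$.*

**Proof.** By (2), any possible winner of a comparison is at most $4\eta$ worse than the loser. At most $m$ comparisons take place from the point at which a best action enters. □

### 4.2. Where the defaults can fail

In an acyclic graph, every comparison can simply take its default. We now show how few exceptions a cyclic graph requires.

**Definition 4.1.** A vertex set is *$c$-thin* if it is the union of a family of cycles, possibly empty, in which no vertex lies on more than $c$ cycles.

**Theorem 4.1.** *For any estimates satisfying (2), there are a point $x\in\Gamma^N$ and an $m^2$-thin set $A$ such that every decision passes at $x$, and $x_j=s_j(x)$ for every comparison at a decision outside $A$.*

**Proof.** For $x\in[0,1]^N$, let $\Phi_j(x)=\{s_j(x)\}$ if $s_j$ is constant in a neighborhood of $x$, and let $\Phi_j(x)=[0,1]$ otherwise. The product of these correspondences has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $x$.

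Let $J$ be the set of $j$ for which $s_j$ is not locally constant at $x$. For $j\notin J$ we have $x_j=s_j(x)\in\{0,1\}$.

Now take $j\in J$. There must be a comparison $\pi(j)$, at an in-neighbor of $j$'s decision, with $x_{\pi(j)}\in\Gamma_j$. This value is neither 0 nor 1, so $\pi(j)\in J$. The subgrids are disjoint, so $\pi$ is injective. Hence $\pi$ is a permutation of $J$. In particular, every coordinate of $x$ lies in $\Gamma$.

Let $A$ be the set of decisions that have a comparison in $J$. Read backward, the cycles of $\pi$ give closed walks in $G$. Together these visit each decision once for each of its comparisons in $J$. Splitting the walks into cycles shows that $A$ is $m^2$-thin.

It remains to check that all decisions pass. If $x_j>0$, there are points $x'$ arbitrarily near $x$ with $s_j(x')=1$. At these points $f_j(\rho_j(x'))>-\eta$. Thus $f_j(x)\ge-\eta-\Lambda/M\ge-2\eta$, and $\hat f_j(x)\ge-3\eta$. The case $x_j<1$ is symmetric. □

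The theorem has an exact counterpart, valid for every relevance graph.

**Corollary 4.1.** *A MAID with sufficient recall and rule size at most $m$ has a Nash equilibrium in which all rules outside an $m^2$-thin set are deterministic. If all decisions are binary and have no observations, the set can be taken to be a union of disjoint cycles.*

**Proof.** Apply Theorem 4.1 to the SCCs in topological order, with $\hat f_j=f_j$. Lemmas 4.1 and 2.2 show that the result is a $4nm^2\eta$-Nash equilibrium. Let $\eta\to0$ along a sequence on which the thin set is constant and the profiles converge. In the binary case each decision has only one comparison, so the cycles are disjoint. □

## 5. Decomposing a cyclic relevance graph

Theorem 4.1 does not tell us which thin set to use, and the set may be large. In this section, we construct one decomposition of a $k$-free graph that works for all thin sets.

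### 5.1. Small separators

We will detect fans using the following observation.

**Lemma 5.1.** *Let $P$ be a path in a graph $G$, and let $h\notin P$ have an edge to the first vertex of $P$. Suppose that $k$ vertices of $P$ each have an edge to a vertex that reaches $h$ in $G-P$. Then the fan of order $k$ is a minor of $G$.*

**Proof.** Keep the $k+1$ edges mentioned, the path $P$ up to the last of the $k$ vertices, and a tree in $G-P$ that is directed toward $h$ and contains the heads of the $k$ edges. Each tree vertex other than $h$ now has one outgoing edge, as does each path vertex other than the chosen $k$. Contract these edges. □

**Lemma 5.2.** *Let $G$ be $k$-free, and let $Z$ be a set of vertices. The vertices of $G$ can be partitioned into $L$, $X$ and $L'$ so that $|X|\le k$, no edge goes from $L'$ to $L$, and each of $L$ and $L'$ contains at most $3|Z|/4$ vertices of $Z$.*

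**Proof.** Call a strongly connected vertex set *heavy* if it contains more than half of $Z$. Any two heavy sets intersect. We first find a set $X$ of size at most $k$ that meets every heavy set. If there are no heavy sets, take $X=\emptyset$.

Otherwise, some path meets all heavy sets. To construct one, start at a vertex of a heavy set. Maintain a path whose last vertex lies in a heavy set $K$ that misses the rest of the path. If a heavy set $K'$ misses the whole path, extend the path inside $K$ until it first enters $K'$. This preserves the invariant and lengthens the path, so the process ends.

Take a shortest path meeting all heavy sets. Let $h$ be its first vertex and $P$ the remainder. Some heavy set $K$ misses $P$, and so contains $h$. Let $Y$ be the set of vertices that reach $h$ in $G-P$; then $K\subseteq Y$. Every edge entering $Y$ starts on $P$, and by Lemma 5.1 fewer than $k$ vertices start such an edge. Let $X$ consist of these vertices and $h$. A heavy set avoiding $X$ would meet $K$, and hence lie inside $Y$. It would then miss both $P$ and $h$, which is impossible.

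Now order the SCCs of $G-X$ topologically. Let $L$ be the longest initial segment containing at most $3|Z|/4$ vertices of $Z$, and let $L'$ be the rest. No SCC is heavy. So if $L'$ is nonempty, then $L$ contains more than $|Z|/4$ vertices of $Z$, and the bound for $L'$ follows. □

For fixed $k$, such a partition can be found in polynomial time by trying every $X$.

**Lemma 5.3.** *For all $k$, $c$ and $j$ there is a number $t$ with the following property. Suppose that $t$ cycles in a $k$-free graph have distinct marked vertices, one on each, and that no vertex lies on more than $c$ of the cycles. Then $j$ of the cycles are pairwise disjoint.*

**Proof.** For $j=1$ take $t=1$. If $t$ works for $j$, we claim that $4(t+k+ck)$ works for $2j$. Apply Lemma 5.2 to the marked vertices. Each of $L$ and $L'$ contains at least $t+ck$ marks. At most $ck$ cycles meet $X$, and every other cycle lies entirely in $L$ or in $L'$. Each side therefore contains $j$ disjoint cycles from the family. □

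### 5.2. Screening a boundary

For a vertex set $L$, let $In(L)$ be the set of vertices outside $L$ that have an edge into $L$. Let $Out(L)$ be the set of vertices of $L$ that have an edge leaving $L$. The *boundary* of $L$ is $\partial L=In(L)\cup Out(L)$.

Lemma 5.2 makes $In(L)$ small, but $Out(L)$ can be very large. The next lemma shows that a thin set can nevertheless influence the boundary only through a few vertices.

**Definition 5.1.** A set $Z$ *screens* $I$ from $A$ if every path from $A$ to $I$ contains a vertex of $Z$, possibly as an endpoint.

**Lemma 5.4.** *There is a function $g$ with the following property. Let $G$ be strongly connected and $k$-free, let $|In(L)|\le b$, and let $A$ be $c$-thin. Then some set of at most $g(k,b,c)$ vertices screens $\partial L$ from $A$.*

**Proof.** By Menger's theorem, it suffices to bound the size of a family of disjoint paths from $A$ to $\partial L$. We may assume that $L$ and its complement are nonempty, since otherwise $\partial L$ is empty.

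At most $b$ of the paths meet $In(L)$. Each of the others lies inside $L$ and ends at a vertex with an edge leaving $L$. By strong connectivity, the head of that edge reaches some $r\in In(L)$ in $G-L$. It suffices to bound the number of paths for one fixed $r$.

Let $T$ be the set of vertices that reach $r$ in $G-L$. An *exit* is a vertex of $L$ with an edge into $T$. A *funnel* is a nonempty subset of $L$ in which every vertex can reach an exit without leaving the subset. The paths to be counted are disjoint funnels. Put $q=kb$.

We will twice use the following elementary fact. If each of $t$ objects names fewer than $s$ others, then at least $t/(2s)$ objects can be chosen so that none names another.

**Step 1.** *A path starting at $r$ meets fewer than $q$ members of any family of disjoint funnels.*

The path has at most $b$ maximal subpaths inside $L$, since each is preceded by a vertex of $In(L)$. If the path meets $q$ funnels, one such subpath $P$ meets $k$ of them. Let $h$ be the vertex preceding $P$.

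In each of these $k$ funnels, follow a path from $P$ to an exit and then into $T$, and take its last vertex on $P$. The next vertex reaches $h$ in $G-P$: it can continue into $T$, go to $r$, and follow the original path to $h$. Lemma 5.1 now gives a fan of order $k$, a contradiction.

**Step 2.** *A path $P$ inside $L$ meets fewer than $q^2$ members of any family of disjoint funnels.*

Suppose it meets $q^2$ of them. In each, choose a path to an exit that meets $P$ only in its first vertex. Let these first vertices be $u_1,\dots,u_{q^2}$, in their order along $P$. Let $P_1=\{u_1\}$, and for $i>1$ let $P_i$ be the segment of $P$ after $u_{i-1}$ and up to $u_i$. Joining each $P_i$ to the path chosen from $u_i$ gives a new family of disjoint funnels.

Take a path $Q$ from $r$ to $u_1$. It meets $P_1$, and by Step 1 it meets fewer than $q$ of the segments. So there is an $i\le q^2-q+1$ such that $Q$ meets $P_i$ but none of $P_{i+1},\dots,P_{i+q-1}$. Among the vertices of $P_i$ on $Q$, take the one that comes last along $P$. Follow $Q$ to that vertex, and then follow $P$ to $u_{i+q-1}$. This is a path from $r$ meeting $q$ of the new funnels, contrary to Step 1.

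**Step 3.** *There cannot be $4kqb$ disjoint funnels that each contain a cycle.*

Suppose that there are, and write $S_i$ for the funnels and $C_i\subseteq S_i$ for the cycles. Fix a spanning tree of $G$ directed away from $r$. Let $Q_i$ be the tree path from $r$ to some vertex of $C_i$. The last vertex of $Q_i$ outside $L$ belongs to $In(L)$. Keep $4kq$ indices for which this is the same vertex $h$.

By Step 1, each $Q_i$ meets fewer than $q$ funnels. We can therefore keep $2k$ indices such that $Q_i$ misses $S_j$ whenever $i\ne j$. The common initial segment $Q_0$, from $r$ to $h$, then misses all the remaining funnels.

Let $v_i$ be the first vertex of $Q_i$ in $S_i$. Let $S_i'\subseteq L$ consist of $S_i$ and the part of $Q_i$ from $v_i$ onward. No other $Q_j$ meets $S_i'$, since a tree path from $r$ that meets this part of $Q_i$ must contain $v_i$. Hence the sets $S_i'$ are disjoint.

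The parts of the $Q_i$ from $h$ up to, but excluding, $v_i$ form a tree $O$ directed away from $h$. Apart from $h$, this tree lies in $L$. Also, $T\cup Q_0$ has a spanning tree directed toward $h$. These two trees share only $h$, and both miss every $S_i'$. They will form the hub of a flower.

To obtain the petals, consider the SCC containing $C_i$ in the subgraph induced by $S_i'$. Inside $S_i'$, follow a path from $v_i$ until it first enters this SCC, at a vertex $a$, and then follow a path from $a$ to an exit. The concatenation $P$ is a path, because no vertex before $a$ is reachable from $a$ inside $S_i'$. Choose a cycle through $a$ in the SCC. There are two cases.

- The cycle meets $P$ only at $a$. Keep $P$ and the cycle.
- Otherwise, let $a'\neq a$ be the last vertex of $P$ that the cycle visits before returning to $a$. It lies after $a$ on $P$. Keep $P$ and the part of the cycle from $a'$ to $a$.

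Keep also the two trees, the edges from $O$ to the $v_i$, and one edge from each chosen exit into $T$. Delete everything else. Both trees can now be contracted into $h$. After contracting subdivided edges, each $S_i'$ gives a petal of the first kind in the first case, and of the second kind in the second. At least $k$ of the $2k$ petals have the same kind, a contradiction.

**Step 4.** *The number of disjoint funnels that are paths starting in $A$ is bounded.*

Let $P_i$ be these paths. For each $i$, let $C_i$ be a cycle of the thin family through the first vertex of $P_i$.

Consider the cycles of the family that are not contained in $L$. Together they have at most $cb$ maximal subpaths inside $L$, since each such subpath is preceded by a vertex of $In(L)$. By Step 2, they account for at most $cbq^2$ indices. Discard those indices.

Each remaining $C_i$ lies in $L$, so by Step 2 it meets fewer than $q^2$ of the paths. We can keep at least a fraction $1/(2q^2)$ of the indices so that $C_i$ misses $P_j$ whenever $i\neq j$. The retained cycles are distinct, and the first vertices of the $P_i$ serve as distinct marks. If there are sufficiently many, Lemma 5.3 gives $4kqb$ disjoint cycles among them. The corresponding sets $C_i\cup P_i$ are disjoint funnels containing cycles, contrary to Step 3.

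All the bounds depend only on $k$, $b$ and $c$. □

### 5.3. Clique trees

A *clique tree* for $G$ is a tree of vertex sets, called *bags*, with two properties. Every set $R[v]$ is contained in a bag, and the bags containing any given vertex form a subtree. We place no bound on the size of a bag.

**Theorem 5.1.** *For all $k$ and $c$ there is a number $w$ with the following property. Given a strongly connected $k$-free graph $G$, we can construct, in time polynomial for fixed $k$, a clique tree in which every bag can be screened from every $c$-thin set by at most $w$ vertices.*

The screening set may depend on the thin set, but the tree does not.

**Proof.** The claim is trivial for a single vertex. Otherwise, let $A_0$ be the union of a maximal family of disjoint cycles, chosen greedily. It is 1-thin and meets every cycle.

For a set $Z$, let $cl(Z)$ be the set of vertices that $Z$ screens from $A_0$, and let $Y(Z)=cl(Z)\setminus Z$. The set $cl(Z)$ contains $Z$ and grows with $Z$. The set $Y(Z)$ misses $A_0$, so it induces an acyclic graph. Moreover, $In(Y(Z))\subseteq Z$.

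Let $H$ be the undirected graph that joins two vertices when they lie in a common set $R[v]$. Write $nb(W)$ for the neighbors in $H$ of a set $W$, excluding $W$ itself. If $W$ is a component of $H-cl(Z)$, then

$$nb(W)\subseteq Z\cup Out(Y(Z)).\tag{3}$$

Indeed, suppose that $R[v]$ contains both $y\in Y(Z)$ and a vertex of $W$. Then $v\notin Y(Z)$, since otherwise $R[v]\subseteq cl(Z)$. So $y\to v$ is an edge leaving $Y(Z)$.

Put $g_0=g(k,k,1)$ and $z=4(k+g_0+1)$. A *region* is a pair $(Z,W)$ in which $|Z|\le z$ and $W$ is a component of $H-cl(Z)$. For each region we recursively build a tree of subsets of $W\cup nb(W)$ such that:

- the root contains $nb(W)$;
- every $R[v]$ that meets $W$ lies in a bag;
- the bags containing any given vertex form a subtree.

Since $G$ is strongly connected, $cl(\emptyset)=\emptyset$. The tree for the region $(\emptyset,V(G))$ will therefore be a clique tree for $G$.

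*Splitting a region.* Apply Lemma 5.2 to $Z$, obtaining a set $L$ with $|In(L)|\le k$. By Lemma 5.4, some set $Z_1$ of size at most $g_0$ screens $\partial L$ from $A_0$. We find one by a minimum cut computation. Choose any $u\in W$, and let $Z^+=Z\cup Z_1\cup\{u\}$. Then $|Z^+|\le2z$.

Let $W'$ be a component of $H-cl(Z^+)$ contained in $W$. Every edge of $H$ between $L$ and its complement has an endpoint in $\partial L$, and $\partial L\subseteq cl(Z^+)$. So $W'$ lies on one side $S\in\{L,V(G)\setminus L\}$, and $nb(W')\subseteq S\cup\partial L$. Define

$$Z'=(Z\cap S)\cup Z_1\cup\{u\}.$$

Its size is at most $3z/4+k+g_0+1=z$.

We claim that $nb(W')\subseteq cl(Z')$. Suppose a path from $A_0$ to $y\in nb(W')$ avoids $Z'$. It avoids $Z_1$, so it avoids $\partial L$. It therefore lies entirely in $S$, and so avoids all of $Z^+$. This contradicts $y\in cl(Z^+)$. Since also $cl(Z')\subseteq cl(Z^+)$, the pair $(Z',W')$ is a region. It is smaller than $W$, because $u\notin W'$.

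*The bags.* Let $y_1,\dots,y_t$ be a topological order of $Y(Z^+)$, and put $L_j=\{y_1,\dots,y_j\}$. Form a path of bags

$$\beta_j=nb(W)\cup\Big(W\cap\big(Z^+\cup Out(L_{j-1})\cup\{y_j\}\big)\Big),\qquad j=1,\dots,t+1,$$

where $y_{t+1}$ is omitted. The root is $\beta_1$. By (3) applied to $Z^+$, every $nb(W')$ lies in $\beta_{t+1}$. Attach the trees of the smaller regions to that bag.

A set $R[v]$ that meets $W$ lies in $W\cup nb(W)$. If it meets some $W'$, it is covered recursively. Otherwise it lies in $cl(Z^+)$. It is then contained in $\beta_j$ if $v=y_j$, and in $\beta_{t+1}$ if $v\in Z^+$.

Each vertex occurs in an interval of the bags $\beta_j$. The tree for $W'$ shares only $nb(W')$ with the rest of the construction, and this set lies both in its root and in $\beta_{t+1}$. The subtree condition follows.

Distinct regions in the recursion choose distinct vertices $u$. So there are at most $|V(G)|$ regions, and the construction takes polynomial time.

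*Screening.* By (3),

$$\beta_j\subseteq Z^+\cup\{y_j\}\cup Out(Y(Z))\cup Out(L_{j-1}).$$

Both $In(Y(Z))$ and $In(L_{j-1})$ are subsets of $Z^+$. Lemma 5.4 thus shows that $w=2z+1+2g(k,2z,c)$ vertices suffice. □

## 6. Computing equilibria

### 6.1. Graphs without large fans or flowers

A bag may have exponentially many assignments. However, the assignment given by Theorem 4.1 can be recovered from its values on a small screening set by propagating defaults. This leaves a short list of candidates for each bag.

In the algorithm, assigning a decision means assigning grid values to all its comparisons. The constant $w$ comes from Theorem 5.1 with $c=m^2+1$.

**Algorithm 6.1.**

*Given a MAID with sufficient recall, rule size at most $m$ and a $k$-free relevance graph, put $\eta=\varepsilon/(4nm^2)$. For each SCC $G$, in topological order:*

1. *Draw and fix the random bits that define the estimates $\hat f_j$.*
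2. *Construct the clique tree of Theorem 5.1.*
3. *For each set $Z$ of at most $w$ decisions and each assignment to $Z$, repeatedly give default values to any unassigned decision $v$ for which all of $R(v)$ is assigned. For every bag that ends up fully assigned, record its assignment as a candidate.*
4. *Delete a candidate for a bag $\beta$ if some $v$ with $R[v]\subseteq\beta$ does not pass.*
5. *Choose one candidate per bag so that adjacent bags agree, and fix the resulting rules for $G$.*

**Proof of Theorem 3.1(a).** In step 1, we estimate $f_j$ by averaging the samples of Lemma 2.1, reusing the same random bits at every grid point. The estimate is then a fixed function of the comparisons at the decision's in-neighbors, and we evaluate it on demand.

Use enough bits per sample to keep the bias below $\eta/2$. By Hoeffding's inequality and a union bound,

$$O\big((\nu/\eta)^2\log(2nN|\Gamma|^N/\delta)\big)$$

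samples ensure (2) with probability at least $1-\delta/n$. This number is polynomial. Assume from now on that (2) holds in every SCC.

Let $x$ and $A$ be as in Theorem 4.1. Add a maximal family of disjoint cycles to $A$. The resulting set $A'$ is $(m^2+1)$-thin and meets every cycle. For a bag $\beta$, let $Z$ be a set of at most $w$ vertices that screens $\beta$ from $A'$.

Let $Y$ be the set of vertices outside $Z$ that $Z$ screens from $A'$. Then $\beta\subseteq Y\cup Z$ and $In(Y)\subseteq Z$. Since $Y$ misses $A'$, it is acyclic, and all its comparisons take their defaults at $x$. By induction along a topological order of $Y$, propagation from the restriction of $x$ to $Z$ reproduces $x$ on $Y$.

The restriction of $x$ to every bag is therefore a candidate, and it survives step 4. So step 5 has a solution. We find one by working from the leaves to the root, deleting each candidate that has no compatible candidate in some child, and then choosing candidates from the root downward.

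By the subtree condition, the chosen candidates define a single assignment. Every decision passes, since every $R[v]$ lies in a bag. Later SCCs do not affect the functions $Q_D$ of earlier ones. By Lemmas 4.1 and 2.2, the final profile is an ε-Nash equilibrium.

Each bag has at most $\big((n+1)|\Gamma|^{m^2}\big)^w$ candidates, and $|\Gamma|$ is polynomial in $|\mathcal M|$ and $1/\varepsilon$. The time bound follows. □

### 6.2. Fans and flowers are hard

We reduce from the two-dimensional discrete Brouwer problem, which is PPAD-complete (Chen and Deng, 2009). Its input is a circuit that colors the grid $\{0,\dots,2^\ell-1\}^2$ with colors 0, 1 and 2. The left side has color 1, the rest of the bottom side has color 2, and the rest of the boundary has color 0. The task is to find a unit square whose corners carry all three colors.

In our games, each agent has one decision and observes nothing. The agent then relies exactly on the other decisions that are ancestors of its utility variable. A profile is *θ-well-supported* if every action played with positive probability is within θ of a best response. Put

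$$\gamma=\frac1{10\ell},\qquad\theta=\frac\gamma3 .$$

The hub chooses a color. For $i=1,2$, let $\kappa_i$ equal 2 if the hub chooses $i$, and 0 otherwise. Let $t_i$ be the expectation of $\kappa_i$. The other agents will produce a counter for coordinate $i$, driven by $\kappa_i$.

The counter uses the reflected ternary Gray code on $\{0,1,2\}^\ell$. This code lists the strings beginning with 0, then those beginning with 1, then those beginning with 2. Within these blocks the suffixes are ordered recursively, in reverse for the middle block. The first string is $0^\ell$ and the last is $2^\ell$. For any prefix $y$, the strings $y\,0\,2\cdots2$ and $y\,1\,2\cdots2$ are consecutive, as are $y\,1\,0\cdots0$ and $y\,2\,0\cdots0$. The rank of a string can be computed in polynomial time.

**Lemma 6.1.** *Take the fan or either flower of order $\ell$. Let $\kappa\in\{0,2\}$ be a function of the hub's action, with expectation $t$. We can give each other vertex six actions, each labeled with a ternary digit, and a payoff that depends only on its own action and those of its in-neighbors and is bounded by an absolute constant, so that the following holds.*

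*Whenever these vertices play only θ-best responses, the digits of the hub's $\ell$ in-neighbors form either one possible string or two consecutive possible strings. If $t=0$, the only possible string is $0^\ell$. If $t\ge1$, it is $2^\ell$.*

**Proof.** *Case (1): the fan.* The actions of $p_j$ have the following digits and carries.

| action $e$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| digit | 0 | 0 | 1 | 1 | 2 | 2 |
| carry | 0 | 1 | 1 | 0 | 0 | 1 |

The payoff is $-(e-5\chi)^2$, where $\chi$ is the carry of $p_{j-1}$, or is $\kappa$ when $j=1$. Up to a term independent of $e$, the expected payoff is $-(e-5\,\mathrm E\chi)^2$. Since $\theta<1$, at most two actions are played, and they are adjacent. If $\mathrm E\chi=0$, only action 0 is played, and its carry is 0. If $\mathrm E\chi\ge1$, only action 5 is played, and its carry is 1. This proves the claims for $t=0$ and $t\ge1$.

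Now consider the first vertex, if any, that uses two digits. Its support is $\{1,2\}$ or $\{3,4\}$. In the first case its digits are 0 and 1, its carry is 1, and all later digits are 2. In the second case its digits are 1 and 2, its carry is 0, and all later digits are 0. In both cases the two strings are consecutive.

*Case (2): the flowers.* Each of $a_j$ and $b_j$ chooses a bit and a digit. Vertex $b_j$ receives 1 for matching the bit of $a_j$, and 1 for matching its digit. As $\theta<1/3$, it uses only bits and digits that $a_j$ uses. For both kinds of flower, it therefore suffices to study the digits of the $a_j$.

Put $\alpha_j=4j\gamma<1/2$, and define

$$\lambda_j=\kappa-(1-\alpha_j)+(1-2\alpha_j)\cdot(\text{bit of }b_j).$$

Its mean satisfies

$$t-1+\alpha_j\ \le\ \bar\lambda_j\ \le\ t-\alpha_j .\tag{4}$$

Vertex $a_j$ receives $\lambda_j$ times its own bit. In addition it receives $-\lambda_j-\gamma$ for digit 0, zero for digit 1, and $\lambda_j-\gamma$ for digit 2.

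If $\bar\lambda_j\le-2\gamma$, only digit 0 is used. If $\bar\lambda_j\ge2\gamma$, only digit 2 is used. With (4), this proves the claims for $t=0$ and $t\ge1$. Digit 0 requires $\bar\lambda_j\le-\gamma+\theta$, and digit 2 requires $\bar\lambda_j\ge\gamma-\theta$, so they are never both used.

Consider the first $j$, if any, at which two digits are used. Suppose they are 0 and 1. Then $|\bar\lambda_j+\gamma|\le\theta$, so $\bar\lambda_j<-\theta$. Hence $a_j$ and $b_j$ both use only bit 0, and $t-1+\alpha_j=\bar\lambda_j\ge-2\gamma$. By (4), every later index $j'$ has $\bar\lambda_{j'}\ge2\gamma$, so all later digits are 2.

If the digits are 1 and 2, then both bits are 1, and $t-\alpha_j=\bar\lambda_j\le2\gamma$. Every later index then has $\bar\lambda_{j'}\le-2\gamma$, so all later digits are 0. In both cases the two strings are consecutive. □

**Proof of Theorem 3.1(b).** Within each of the three families, every member is a minor of the next. So if there is no $k$ for which all of $\mathcal C$ is $k$-free, then $\mathcal C$ contains one family in full. Take its member of order $\ell$.

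Run two copies of Lemma 6.1 on this graph, driven by $\kappa_1$ and $\kappa_2$. Each vertex other than the hub chooses a pair of actions and receives the sum of the two payoffs. It thus has 36 actions, and each half of a θ-best response is a θ-best response in its own copy.

The ranks of the two digit strings, counted from zero and capped at $2^\ell-1$, specify a grid point. The hub receives 1 if it names the color of this point, and 0 otherwise. A polynomial-size network of deterministic chance variables of bounded in-degree computes this payoff. The relevance graph is a subgraph of the chosen graph, and so lies in $\mathcal C$.

Consider a θ-well-supported profile. By Lemma 6.1, the possible points are corners of a single unit square, which can be read off from the supports. Let $S$ be the set of their colors. Since $\theta<1/3$, the hub plays only colors in $S$. We show that $S$ contains all three.

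- If $1\notin S$, then $t_1=0$. All possible points are then on the left side and have color 1, a contradiction. So $1\in S$. The right side has no point of color 1, so $t_1<1$.
- If $2\notin S$, then $t_2=0$. All possible points are then on the bottom side, so $S=\{1\}$ and $t_1=2$, a contradiction. So $2\in S$. The top side has no point of color 2, so $t_2<1$.
- The hub thus plays each of 1 and 2 with probability below $1/2$. Hence it also plays 0, and $0\in S$.

It remains to obtain a well-supported profile from an ε-Nash equilibrium. Any action with probability at least $\sqrt\varepsilon$ is a $\sqrt\varepsilon$-best response. Delete all other actions and renormalize. There are $O(\ell)$ agents, with boundedly many actions and bounded payoffs, so every expected payoff changes by $O(\ell\sqrt\varepsilon)$. The new profile is θ-well-supported when ε is a sufficiently small constant multiple of $\ell^{-4}$. Rescaling the payoffs into $[0,1]$ affects only that constant. □

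## 7. Related work

Koller and Milch (2003) introduced the relevance graph and the decomposition into SCCs, which is the outer loop of Algorithm 6.1. Blum et al. (2006) use Bayesian network inference to speed up each step of a continuation method for MAIDs, without a polynomial bound on the number of steps. Hammond et al. (2021) use the relevance graph to define subgames and equilibrium refinements. Fox et al. (2023) prove hardness results for general MAIDs. They also give a polynomial algorithm for acyclic relevance graphs, assuming bounded decision in-degree and efficient best-response computation.

For graphical games, dynamic programming over a grid of strategies is due to Kearns et al. (2001). That method extends to graphs of bounded degree and treewidth, but its tables grow exponentially with the degree. Daskalakis et al. (2009) and Chen et al. (2009) established PPAD-hardness for graphical and bimatrix games. The conversion to well-supported profiles is a standard device from those papers. Kanellopoulos and Melissourgos (2026) fix the actions of some players in a polymatrix game so that only small SCCs remain, and allow the fixed players to violate their equilibrium conditions.

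The closest classification is that of Jiang and Safari (2010), which concerns the existence of *pure* equilibria in graphical games of bounded in-degree. There, under a standard parameterized complexity assumption, tractability is determined by undirected treewidth after sinks are repeatedly removed. Gottlob et al. (2005) and Lampis and Lu (2026) also use undirected width measures for pure equilibria, and report that edge directions offer little help. In Theorem 3.1, directions inside an SCC are decisive, as the fan and its reversal show.

Several ingredients have precedents. Datta (2010) bounds the number of totally mixed equilibria of generic graphical games by a permanent, which counts cycle covers. Corollary 4.1 is closely related to that observation. Theorem 4.1 adds what the algorithm needs: it tolerates ties and estimation errors, and it prescribes the play of every decision off the cycles.

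A path meeting a family of pairwise intersecting connected sets appears in Birmelé et al. (2007). The balanced recursion in Theorem 5.1 follows the method of Robertson and Seymour (1995). Large bags with short candidate lists are familiar from hypertree decompositions (Gottlob et al., 2002). Their lists cover all solutions, whereas ours are guaranteed to cover only one, supplied by a fixed point theorem.

## 8. Discussion and future work

For MAIDs with sufficient recall and bounded rule size, we have given two answers to the question of Koller and Milch. Randomization can always be confined to relevance cycles with bounded overlap. Moreover, a minor-closed class of relevance graphs admits a fully polynomial randomized approximation scheme for every bound on rule size exactly when it excludes a fan and a flower of each kind, unless all of PPAD can be solved in randomized polynomial time.

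The exponent of our algorithm depends on $k$ and $m$ and is large. It would be useful to know whether this dependence can be moved into a multiplicative factor. We have also not minimized the constant 36, and the boundary may be different when all decisions are binary.

The hardness result concerns minor-closed classes, and does not say that every graph with a large fan minor is difficult. For example, Algorithm 6.1 also works when it is supplied with any clique tree whose bags have bounded size, since a bag screens itself. A classification under weaker closure conditions would have to account for such cases. The corresponding question for exact equilibria also remains open.
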